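# Negative Dependence of Group Sizes in Preferential Attachment Bipartite Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks whether the groups of a preferential attachment bipartite network compete for members. The question arises in the analysis of deanonymization attacks, which relies on product bounds for group memberships. A fixed number of edges is placed one at a time, and each edge selects a group with probability proportional to an increasing function of its size, called its popularity. It is shown that the group sizes are negatively associated if no group can become more than twice as popular as it was when empty. For every sublinear popularity function, this condition is also necessary for negative association at all network sizes. For the popularity function $1+d^\alpha$ with $\alpha>0$, that property holds only at $\alpha=1$. A second threshold appears in sparse networks. For $0<\alpha<1$, increasing statistics of disjoint finite sets of groups are asymptotically negatively correlated at every mean group size if and only if $\alpha\le 1/3$.

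## I. Introduction

The groups that a user has joined form a fingerprint, and an attacker who probes this fingerprint can recover the user's identity [2]. Early information-theoretic analyses of such attacks assumed independent memberships [3]. Shariatnasab, Shirani and Erkip [1] replaced this assumption with the $\alpha$-preferential attachment ($\alpha$-PA) model. There, $\Delta=\mu n$ edges are distributed among $n$ groups, and a group of size $d$ attracts the next edge with weight $1+d^\alpha$.

The analysis in [1], and its extension in [4], controls the resulting dependence through inequalities on the group sizes such as
$$\mathbb E(D_1D_2\cdots D_k)\le\mu^k .$$
This inequality suggests that groups compete: edges are limited, so one large group should make another less likely. However, by Maclaurin's inequality it holds for every nonnegative exchangeable vector with sum $\mu n$, whatever the attachment rule. It also covers only multilinear statistics, whereas the joint fingerprint of several users involves nonlinear ones.

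We ask whether groups compete in the full sense of *negative association*. Two effects are opposed. A large group consumes edges, which hurts a second group. But a large group is also evidence that the remaining groups were slow to gain popularity, which helps the second group.

The group sizes form a balls-and-bins process with feedback [5], also called a nonlinear Pólya urn. Negative association is classical for constant and affine popularity, which give the multinomial and Dirichlet-multinomial laws [6]. Stronger results are known for independently placed balls [7]–[9] and for strongly Rayleigh measures [10]. For nonlinear feedback, the closest work we know is that of Gottfried and Großkinsky [11], who compute the joint tails of the losing bins in the monopoly regime. We know of no earlier criterion for negative association under nonlinear feedback. The contributions are as follows:

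- We derive an exact covariance identity, valid for every attachment rule and network size.
- We prove negative association when popularity can at most double, and show that every sublinear rule outside this class violates even pairwise negative dependence.
- We show that every nonconstant rule inside this class can lose negative dependence under conditioning. The positive result therefore lies outside the strongly Rayleigh theory.
- We compute the leading covariance term in sparse networks and find the threshold $\alpha=1/3$. We apply both thresholds to fingerprints.

The rest of the paper proceeds from notation (Section II) and the model (Section III) to the covariance formulas (Section IV) and the main theorems (Section V). Section VI concludes, and the proofs are in the appendices.

## II. Notation

We write $[n]=\{1,\dots,n\}$ and $\mathbb N_0=\{0,1,\dots\}$. The $j$th unit vector is $e_j$, and $\nabla_jf(x)\triangleq f(x+e_j)-f(x)$. "Increasing" means nondecreasing in each coordinate. The falling factorial is $(d)_k\triangleq d(d-1)\cdots(d-k+1)$. Logarithms are natural.

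## III. Problem Formulation

### A. The ground-truth

There are users $u_1,\dots,u_m$ and groups $r_1,\dots,r_n$, initially with no edges.

**Definition 1 (Attachment Process).** Group $r_j$ has an increasing *rule* $\tau_j:\mathbb N_0\to(0,\infty)$. For $x\in\mathbb N_0^n$, let
$$W(x)\triangleq\sum_j\tau_j(x_j),\qquad p_j(x)\triangleq\frac{\tau_j(x_j)}{W(x)}.$$
Start from $D(0)=0$. Given $D(t)=x$, group $r_j$ is selected with probability $p_j(x)$. Then $D(t+1)=x+e_j$, and a uniformly chosen non-member joins $r_j$. The *ground-truth* is the graph after $\Delta$ steps, and $D=(D_1,\dots,D_n)\triangleq D(\Delta)$.

**Remark 1.** Following [1, Remark 1], selecting a full group updates its popularity without adding an edge. The size of $r_j$ is thus $\min(D_j,m)$, which equals $D_j$ when $m\ge\Delta$. We state the theorems for $D$ and account for the truncation in Corollary 2.

**Definition 2 (Models).** The rule is *common* if $\tau_j=\tau$ for all $j$. A common rule is *sublinear* if $\tau(d)=o(d)$. The *$\alpha$-PA model* has $\tau(d)=1+d^\alpha$. In the *sparse regime*, $\Delta=\mu n$ and $m=\beta n$, where $\mu\in\mathbb N$ and $\beta>0$ are fixed and $n\to\infty$.

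### B. Competition among groups

**Definition 3 (Negative Dependence).** The vector $D$ is *negatively associated* (NA) if $\operatorname{Cov}(f(D),g(D))\le0$ for all increasing $f,g$ that depend on disjoint sets of coordinates. It is *pairwise negatively dependent* (PND) if
$$\mathbb P(D_i\ge a,\,D_j\ge b)\le\mathbb P(D_i\ge a)\,\mathbb P(D_j\ge b)\quad\text{for all }i\ne j\text{ and all }a,b.$$

NA implies PND. Our objective is to determine which rules yield these properties.

## IV. Covariance Structure of the Group Sizes

### A. An exact identity

Define
$$\mathcal L_jf(x)\triangleq\tau_j(x_j)\nabla_jf(x),\qquad \mathcal Lf\triangleq\sum_j\mathcal L_jf,\qquad \overline\nabla f\triangleq \frac{\mathcal Lf}{W}.$$
The next proposition expresses the influence of an early selection through the influence of the last one. The conversion factor is the growth in the selected group's popularity between the two times.

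**Proposition 1 (Covariance Identity).** *For $0\le t<\Delta$, let $Y=D(\Delta-1)$ and*
$$\delta_{t,j}(f)\triangleq\mathbb E\left[\frac{\tau_j(Y_j)}{\tau_j(D_j(t))}\,(\nabla_jf-\overline\nabla f)(Y)\,\middle|\,D(t)\right].$$
*Then $\sum_jp_j(D(t))\,\delta_{t,j}(f)=0$, and for all $f,g$,*
$$\operatorname{Cov}(f(D),g(D))=\sum_{t=0}^{\Delta-1}\mathbb E\sum_{j=1}^np_j(D(t))\,\delta_{t,j}(f)\,\delta_{t,j}(g).\tag{1}$$

*Proof.* Appendix A. ∎

Proving correlation inequalities along a Markov evolution goes back at least to Harris [12]. Gradient commutation relations for birth–death semigroups are developed in [13]. The additional ingredient here is a commutation relation that holds when the total number of edges is fixed.

### B. Sparse networks

Consider a common rule with $\tau(d)=O(d)$. Let $X(s)$ be the birth process that starts at $0$ and jumps from $d$ to $d+1$ at rate $\tau(d)$. Define $T$ by $\mathbb EX(T)=\mu$, and put
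$$\ell(s)\triangleq\mathbb E\,\tau(X(s)),\qquad \ell\triangleq\ell(T),\qquad V\triangleq\operatorname{Var}X(T).$$
Call $f$ *local* if it is a fixed function of polynomial growth that depends on a finite set $\mathcal A$ of coordinates. With $\mathbf X=(X_j(T))_j$ a vector of independent copies of $X(T)$, let
$$\dot f\triangleq\mathbb E\,\mathcal Lf(\mathbf X),\qquad\gamma_f\triangleq\sum_{j\in\mathcal A}\operatorname{Cov}(f(\mathbf X),X_j(T)).$$

**Proposition 2 (Sparse Covariance).** *For local $f,g$ depending on disjoint sets, in the sparse regime,*
$$\Gamma(f,g)\triangleq\lim_{n\to\infty}n\operatorname{Cov}(f(D),g(D))=\frac{\dot f\dot g\,V}{\ell^2}-\frac{\dot f\gamma_g+\dot g\gamma_f}{\ell}.\tag{2}$$
*If $f$ is increasing, then $\gamma_f\ge T\dot f$.*

*Proof.* Appendix B. ∎

## V. Necessary and Sufficient Conditions for Negative Dependence

### A. Networks of arbitrary size

**Theorem 1.** *If $\tau_j(d)\le2\tau_j(0)$ for all $j\in[n]$ and $d<\Delta$, then $D$ is NA.*

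*Proof.* Appendix C. ∎

The rules may differ between groups, so the theorem covers the stochastic block model of [1] with an added bounded preference for larger groups. The constant 2 is sharp for each sublinear rule separately.

**Theorem 2.** *For a common sublinear rule $\tau$, the following are equivalent:*

1. *$D$ is NA for all $n$ and $\Delta$.*
2. *$D$ is PND for all $n$ and $\Delta$.*
3. *$\sup_d\tau(d)\le2\tau(0)$.*

*If condition 3 fails, then for every sufficiently large $\mu$ there is $c_0>0$ with the following property. For $\Delta=\mu n$ and all large $n$, there are $a,b$ with $a+b=\Delta$ and*
$$\mathbb P(D_1\ge a,\,D_2\ge b)\ge e^{c_0n}\,\mathbb P(D_1\ge a)\,\mathbb P(D_2\ge b).\tag{3}$$

*Proof.* Appendix D. ∎

**Corollary 1.** *For $\alpha>0$, the $\alpha$-PA model is NA for all $n,\Delta$ if and only if $\alpha=1$. The same holds for PND.*

*Proof.* For $\alpha<1$, apply Theorem 2. For $\alpha=1$, the law of $D$ is Dirichlet-multinomial, which is NA [6]. The case $\alpha>1$ is treated in Appendix E. ∎

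**Remark 2.** As $\alpha\to0$, the rule $1+d^\alpha$ converges pointwise to $1+\mathbb 1(d\ge1)$. This limit lies exactly on the boundary in Theorem 2.

The competition in Theorem 1 can be reversed by revealing the size of a third group.

**Theorem 3.** *For every bounded nonconstant common rule, there are $n,\Delta,c$ such that the law of $(D_1,D_2)$ given $D_3=c$ is not PND.*

*Proof.* Appendix F. ∎

**Remark 3.** Two standard sources of NA are independent log-concave variables conditioned on their sum [6], and laws with stable generating polynomials [10]. Both classes are closed under conditioning on a coordinate, so neither contains all the laws in Theorem 1. Natural examples that are NA but not strongly Rayleigh are described as rare in [16].

### B. Sparse networks

The events in (3) are extremely unlikely. We now fix the statistics and let the network grow.

**Theorem 4.** *Consider a common sublinear rule in the sparse regime.*

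1. *If $V\le2T\ell$, then $\Gamma(f,g)\le0$ for all increasing local $f,g$ depending on disjoint sets. The inequality is strict if $V<2T\ell$ and $f,g$ are nonconstant.*
2. *If $V>2T\ell$, there is $k_0$ such that $\Gamma(f,g)>0$ for all nonconstant increasing local functions $f(x_1)$, $g(x_2)$ that vanish below $k_0$.*

*Proof.* Appendix G. ∎

**Theorem 5.** *In the $\alpha$-PA model:*

1. *If $0<\alpha\le1/3$, then $V<2T\ell$ for every $\mu$.*
2. *If $1/3<\alpha<1$, then $V>2T\ell$ for all sufficiently large $\mu$.*

*Proof.* Appendix H. ∎

**Remark 4.** These covariances have order $1/n$, but they affect network-wide counts at leading order. Let $N_k$ count the groups with $D_j\ge k$, and let $q=\mathbb P(D_1\ge k)$. Then
$$\operatorname{Var}N_k=nq(1-q)+n\,\Gamma\big(\mathbb 1(x_1\ge k),\mathbb 1(x_2\ge k)\big)+o(n).$$
For $1/3<\alpha<1$, large $\mu$ and $k\ge k_0$, the number of large groups therefore fluctuates more than it would for independent groups, although the number of edges is fixed.

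### C. Joint fingerprints

Let $\mathcal E_{j,k}$ be the event that $u_1,\dots,u_k$ all belong to $r_j$.

**Corollary 2.** *Under the hypothesis of Theorem 1, increasing functions of the member lists of two disjoint sets of groups have nonpositive covariance. In the sparse $\alpha$-PA model:*

1. *If $0<\alpha\le1/3$, then for every $\mu$ and $k\ge1$, the events $\mathcal E_{1,k}$ and $\mathcal E_{2,k}$ are strictly negatively correlated for all large $n$.*
2. *If $1/3<\alpha<1$ and $\mu$ is large, then for every $k\ge k_0(\alpha,\mu)$, they are strictly positively correlated for all large $n$.*

*Proof.* Given $D$, the member lists are independent uniform subsets of sizes $\min(D_j,m)$, and each is stochastically increasing in $D_j$. Taking conditional expectations reduces the first claim to Theorem 1.

Next, $\mathbb P(\mathcal E_{j,k}\mid D)=(\min(D_j,m))_k/(m)_k$. By the moment bounds in Appendix B, removing the truncation changes the covariance of the numerators by $o(1/n)$. Apply Theorems 4 and 5 to $f=(x_1)_k$ and $g=(x_2)_k$. ∎

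## VI. Conclusions and Future Work

We have determined when groups compete under sublinear attachment. Negative association holds at all network sizes exactly when popularity can at most double. For fixed statistics in the sparse sublinear $\alpha$-PA model, competition holds at every mean group size exactly when $\alpha\le1/3$. These results concern the law of the ground-truth, and we have not derived query bounds from them. Remaining directions include i) classifying non-affine rules of linear or nearly linear growth, and ii) finding the smallest $\mu$ at which positive correlation appears when $\alpha>1/3$.

## Appendix A: Proof of Proposition 1

Regard $\tau_j$ and $W$ as multiplication operators. Put $S_jf(x)=\tau_j(x_j)f(x+e_j)$ and $S=\sum_jS_j$. The transition operator of the chain is $P=W^{-1}S$. Define
$$K_j\triangleq S_j-\tau_jP,\qquad\text{so that}\qquad K_jf=\tau_j\,(\nabla_jf-\overline\nabla f).$$

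We claim that $K_jP=PK_j$. For $i\ne j$, the operator $S_i$ commutes with both $S_j$ and $\tau_j$. Hence $SS_j=S_jS=S_jWP$, and
$$WS_j-S_jW=\tau_jS_j-S_j\tau_j=\tau_jS-S\tau_j.$$
It follows that
$$W(K_jP-PK_j)=\big(WS_j-\tau_jS-S_jW+S\tau_j\big)P=0,$$
which proves the claim.

Consider the martingale $P^{\Delta-t}f(D(t))$. Suppose that $D(t)=x$ and that $r_j$ is selected next. With $F=P^{\Delta-1-t}f$, the martingale increment is
$$F(x+e_j)-PF(x)=\frac{K_jF(x)}{\tau_j(x_j)}=\frac{P^{\Delta-1-t}K_jf(x)}{\tau_j(x_j)}=\delta_{t,j}(f).$$
The increments have conditional mean zero, and their orthogonality gives (1). ∎

## Appendix B: Proof of Proposition 2

*Moments.* Let $\phi_r(d)=(d+1)\cdots(d+r)$. Since $\tau(d)\le C(d+1)$, we have $\tau\nabla\phi_r\le Cr\phi_r$. Also $W\ge n\tau(0)$. Therefore, for $t\le\mu n$,
$$\mathbb E\phi_r(D_j(t))\le r!\,e^{Cr\mu/\tau(0)},\qquad \mathbb E\phi_r(X(s))\le r!\,e^{Crs}.$$
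In particular, $\nu(s)\triangleq\mathbb EX(s)$ has continuous derivative $\ell(s)\ge\tau(0)$, so $T$ is well defined.

*One birth process.* Let $Q_s$ be the semigroup of $X$, with generator $\mathcal L=\tau\nabla$, and put
$$G_s\triangleq\frac{Q_{T-s}\tau(X(s))}{\tau(X(s))}\ge1.$$
For $\phi$ of polynomial growth, the martingale $Q_{T-s}\phi(X(s))$ jumps at rate $\tau$, by the amount $\nabla Q_{T-s}\phi=Q_{T-s}\mathcal L\phi/\tau$. For $\phi(d)=d$, this amount is $G_s$. The covariation of the two martingales gives
$$\operatorname{Cov}(\phi(X(T)),X(T))=\int_0^T\mathbb E\big[G_s\,\mathcal L\phi(X(T))\big]ds.$$
Write $G_{s,j}$ for the version of $G_s$ belonging to $X_j$. Applying the last formula to $\phi(d)=d$, and to $f$ one coordinate at a time, yields
$$V=\int_0^T\mathbb E[\tau(X(s))G_s^2]\,ds,\qquad\gamma_f=\int_0^T\sum_{j\in\mathcal A}\mathbb E[G_{s,j}\,\mathcal L_jf(\mathbf X)]\,ds.\tag{4}$$
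Since $G_{s,j}\ge1$, we get $\gamma_f\ge T\dot f$ for increasing $f$.

*The limit.* Let $f,g$ depend on the disjoint sets $\mathcal A,\mathcal B$. Put $x=D(t)$, and let $Y,Y'$ be conditionally independent copies of $D(\Delta-1)$ given $x$. Define
$$Z_{t,j}=\frac{\tau(Y_j)\tau(Y'_j)}{\tau(x_j)W(x)}\Big(\nabla_jf-\frac{\mathcal Lf}{W}\Big)(Y)\,\Big(\nabla_jg-\frac{\mathcal Lg}{W}\Big)(Y')$$
and $I_n(t)=n^2\sum_j\mathbb EZ_{t,j}$. By (1),
$$n\operatorname{Cov}(f(D),g(D))=\frac1n\sum_{t<\Delta}I_n(t)=\int_0^TI_n(\lfloor n\nu(s)\rfloor)\,\ell(s)\,ds.\tag{5}$$

The terms with $j\notin\mathcal A\cup\mathcal B$ have equal expectations. For such $j$, the variable $n^3|Z_{t,j}|$ is bounded by a fixed polynomial in finitely many coordinates of $Y,Y'$. The same is true of $n^2|Z_{t,j}|$ for $j\in\mathcal A\cup\mathcal B$, since one of $\nabla_jf,\nabla_jg$ vanishes. By the moment bounds, these variables are uniformly integrable and $I_n$ is uniformly bounded.

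We now use the exponential embedding [14], [15]. If $\sigma_t$ is the time of the $t$th jump among independent copies $X_1,\dots,X_n$ of $X$, then $(X_j(\sigma_t))_{j}$, $t\ge0$, has the law of the attachment process.

Fix $s\in(0,T)$ and $t=\lfloor n\nu(s)\rfloor$. At time $\sigma_t$, split the system into two conditionally independent continuations. By the law of large numbers and monotonicity, the following limits hold in probability: $\sigma_t\to s$, the $(\Delta-1)$th jump time of each continuation tends to $T$, and
$$W(x)/n\to\ell(s),\qquad W(Y)/n\to\ell,\qquad W(Y')/n\to\ell.$$

With probability tending to one, a given group does not jump between $\sigma_t$ and $s$. Nor does it jump, in either continuation, between the $(\Delta-1)$th jump time and $\sigma_t+T-s$. By the strong Markov property, any fixed finite family of triples $(x_j,Y_j,Y_j')$ converges in law to independent copies of $(X(s),X(T),X'(T))$. Here $X'$ is a conditionally independent continuation of $X$ from time $s$. Consequently,
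$$\ell(s)I_n(t)\to\frac{\dot f\dot g}{\ell^2}\,\mathbb E[\tau(X(s))G_s^2]-\frac{\dot g}{\ell}\sum_{j\in\mathcal A}\mathbb E[G_{s,j}\mathcal L_jf(\mathbf X)]-\frac{\dot f}{\ell}\sum_{j\in\mathcal B}\mathbb E[G_{s,j}\mathcal L_jg(\mathbf X)].$$
The three terms come from $j\notin\mathcal A\cup\mathcal B$, $j\in\mathcal A$ and $j\in\mathcal B$, respectively. Bounded convergence in (5), together with (4), gives (2). ∎

## Appendix C: Proof of Theorem 1

Let $f,g$ be increasing and depend on disjoint sets $\mathcal A,\mathcal B$. Fix $t<\Delta$ and condition on $D(t)=x$. With $Y=D(\Delta-1)$, put
$$u=\mathbb E[\overline\nabla f(Y)\mid x]\ge0,\qquad v=\mathbb E[\overline\nabla g(Y)\mid x]\ge0,\qquad\rho_j=\frac{\tau_j(Y_j)}{\tau_j(x_j)}\in[1,2].$$
Define $a_j=\delta_{t,j}(f)+u$ and $b_j=\delta_{t,j}(g)+v$. Then
$$a_j=\mathbb E\big[\rho_j\nabla_jf(Y)-(\rho_j-1)\overline\nabla f(Y)\,\big|\,x\big].$$
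Hence $a_j\ge-u$ for all $j$, and $a_j\le0$ for $j\notin\mathcal A$. Likewise $b_j\ge-v$ for all $j$, and $b_j\le0$ for $j\notin\mathcal B$.

Since $\mathcal A\cap\mathcal B=\emptyset$, the numbers $a_j,b_j$ are never both positive. It follows that $a_jb_j\le uv$ for every $j$. By the mean-zero property in Proposition 1,
$$\sum_jp_j(x)\,\delta_{t,j}(f)\,\delta_{t,j}(g)=\sum_jp_j(x)\,a_jb_j-uv\le0.$$
Each step therefore contributes a nonpositive amount to (1). ∎

## Appendix D: Proof of Theorem 2

Condition 3 implies condition 1 by Theorem 1, and condition 1 implies condition 2. It remains to prove (3). Normalize $\tau(0)=1$, and put $\pi(k)=\prod_{i<k}\tau(i)$.

**Lemma 1.** *Let $\mathcal J\subsetneq[n]$, $N=n-|\mathcal J|$, $\theta\in(0,1)$ and $L\in\mathbb N$. Let $d\in\mathbb N_0^{\mathcal J}$ have sum $|d|\le\Delta$. The probability that $(D_j(t))_{j\in\mathcal J}=d$ for some $t\le\Delta$ is at most*
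$$(1-\theta)^{-Ln}\;\frac{|d|!}{(N\theta)^{|d|}}\;\prod_{j\in\mathcal J}\frac{\pi(d_j)}{d_j!}\;\Big(1-\frac{\theta}{\tau(L)}\Big)^{-(\Delta-|d|)}.$$

*Proof.* Let $h(k)=\prod_{i<k}(1-\theta/\tau(i))$, so that $h(k)\ge(1-\theta)^L(1-\theta/\tau(L))^k$. Fix one of the $|d|!/\prod_j d_j!$ orders in which the selections in $\mathcal J$ can reach $d$. While those selections form a prefix of this order, put
$$M_t=\prod_{j\notin\mathcal J}h(D_j(t))\prod_{j\in\mathcal J}\frac{(N\theta)^{D_j(t)}}{\pi(D_j(t))}.$$
Otherwise put $M_t=0$. At most one group in $\mathcal J$ can extend the prefix. From state $x$, the expected factor multiplying $M_t$ is therefore at most
$$\frac{\sum_{j\notin\mathcal J}(\tau(x_j)-\theta)+N\theta}{W(x)}\le1.$$
Thus $M_t$ is a nonnegative supermartingale with $M_0=1$. If the order is completed by step $\Delta$, the groups outside $\mathcal J$ have at most $\Delta-|d|$ selections at that moment. Apply the lower bound on $h$ and the maximal inequality, and sum over the orders. ∎

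Choose $L$ with $\Lambda\triangleq\tau(L)>2$, and fix $\epsilon\in(0,1/\Lambda)$. Choose $\theta<1$ so close to 1 that
$$\eta\triangleq\epsilon\log(\Lambda-1)+(1-\epsilon)\log\theta>0.$$
Let $b=\lfloor\epsilon\Delta\rfloor$ and $a=\Delta-b$. Lemma 1, with parameters $\theta$ and $\epsilon\Lambda$ respectively, gives
$$\mathbb P(D_1\ge a)\le\frac{e^{Cn}\,\pi(a)}{((n-1)\theta)^a(1-1/\Lambda)^b},\qquad\mathbb P(D_2\ge b)\le\frac{e^{Cn}\,\pi(b)}{((n-1)\epsilon\Lambda)^b(1-\epsilon)^a},$$
where $C$ does not depend on $n$ or $\Delta$.

While only $r_1$ and $r_2$ are selected, $W\le n+2\tau(\Delta)$. Hence
$$\mathbb P(D_1=a,D_2=b)\ge\binom\Delta b\frac{\pi(a)\pi(b)}{(n+2\tau(\Delta))^{\Delta}}.$$
Combining these bounds,
$$\frac{\mathbb P(D_1\ge a,D_2\ge b)}{\mathbb P(D_1\ge a)\mathbb P(D_2\ge b)}\ge e^{-2Cn}\left[\binom\Delta b\epsilon^b(1-\epsilon)^a\right](\Lambda-1)^b\,\theta^a\left(\frac{n-1}{n+2\tau(\Delta)}\right)^{\Delta}.$$
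Take $\Delta=\mu n$. The bracket is $e^{o(n)}$ by Stirling's formula, and the last factor is $e^{o(n)}$ by sublinearity. The right side equals $\exp\{(\mu\eta-2C+o(1))n\}$, which proves (3) for $\mu>2C/\eta$. ∎

## Appendix E: Proof of Corollary 1 for $\alpha>1$

The argument applies to any common rule with $\sum_d1/\tau(d)<\infty$. Normalize $\tau(0)=1$. The birth processes in the embedding now explode at finite i.i.d. times $\zeta_j$, and the attachment process records the jumps before the first explosion [15].

Put $U_n=\max_{j\le n}e^{-\zeta_j}$. A group is never selected exactly when its first holding time exceeds the first explosion time of the others. With $n+1\ge3$ groups and $\Delta\to\infty$, this gives
$$\mathbb P(D_1=0)\to\mathbb EU_n,\qquad\mathbb P(D_1=D_2=0)\to\mathbb EU_{n-1}^2.$$

Suppose PND always holds. Passing to complements, we get $\mathbb EU_{n-1}^2\le(\mathbb EU_n)^2$, and so
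$$\operatorname{Var}U_n\le\mathbb EU_n^2-\mathbb EU_{n-1}^2\le\mathbb P(U_n>U_{n-1})\le1/n.$$
Since $U_{2n}$ is the maximum of two independent copies of $U_n$, it follows that $\mathbb EU_{2n}-\mathbb EU_n\le n^{-1/2}$. Also $\mathbb EU_n\to1$, because $\mathbb P(\zeta_1\le s)>0$ for every $s>0$. Summing over $n,2n,4n,\dots$ gives $1-\mathbb EU_n=O(n^{-1/2})$.

On the other hand, the first three holding times give $\mathbb P(\zeta_1\le s)\le\tau(1)\tau(2)s^3$. Hence $\min_{j\le n}\zeta_j\ge c_1n^{-1/3}$ with probability at least $1/2$, for some $c_1>0$. This forces $1-\mathbb EU_n=\Omega(n^{-1/3})$, a contradiction. ∎

## Appendix F: Proof of Theorem 3

Normalize $\tau(0)=1$, and let $\Lambda=\sup\tau>1$ and $z=1-1/\Lambda$. Fix $\epsilon\in(0,1/2)$ so small that
$$\kappa\triangleq\frac{2\epsilon}{(1-2\epsilon)(\Lambda-1)}<1.$$
Put $b=\lfloor\epsilon\Delta\rfloor$ and $c=\Delta-2b$, and fix $0<\eta<\epsilon^2/4$. Choose $\theta$ close to 1, then $L$ and $n$ large, and finally $\Delta$ large. We claim that
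$$\mathbb P(D_1=D_2=b,\,D_3=c)\ge e^{-\eta\Delta}\frac{\Delta!}{b!\,b!\,c!}\Big(\frac\Lambda n\Big)^{\Delta},\tag{6}$$
$$\mathbb P(D_1\ge b,\,D_3=c)\le e^{\eta\Delta}\binom{b+c}b\Big(\frac\Lambda n\Big)^{b+c}z^{-b},\tag{7}$$
$$\mathbb P(D_3=c)\ge e^{-\eta\Delta}\Big(\frac\Lambda n\Big)^cz^{-2b}.\tag{8}$$

For (6), sum over the orders of selection, using $W\le n+3\Lambda$ and $\pi(k)\ge\tau(L)^{k-L}$.

For (7), apply Lemma 1 with $\mathcal J=\{1,3\}$ and $d=(b',c)$, for $b\le b'\le2b$. The ratio of successive bounds is at most $\Lambda/(\epsilon(n-2)\theta)\le1$. Their sum is thus at most $\Delta$ times the bound at $b'=b$. Now use $\pi(k)\le\Lambda^k$.

For (8), we keep some groups empty throughout. This mechanism for slowing a birth process is discussed in [11, Section 2.3]. Let $\mathcal B$ consist of $\lfloor\kappa n\rfloor$ groups other than $r_3$. With positive probability not depending on $\Delta$, the first $L(|\mathcal B|+1)$ steps select each group of $\mathcal B\cup\{r_3\}$ exactly $L$ times.

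While later selections remain in this set, $W\le n/(1-2\epsilon)+\Lambda$. Up to factors arbitrarily close to 1, each step then selects $r_3$ with probability at least $(1-2\epsilon)\Lambda/n$, and some group of $\mathcal B$ with probability at least $2\epsilon/z$. Sum over the positions of the remaining $c-L$ selections of $r_3$. Since $\binom{\Delta}{2b}(2\epsilon)^{2b}(1-2\epsilon)^c=e^{o(\Delta)}$, this gives (8).

By (6)–(8) and symmetry,
$$\frac{\mathbb P(D_1\ge b,D_2\ge b\mid D_3=c)}{\mathbb P(D_1\ge b\mid D_3=c)\,\mathbb P(D_2\ge b\mid D_3=c)}\ge e^{-4\eta\Delta}\frac{\Delta!\,c!}{((b+c)!)^2}\ge e^{-4\eta\Delta}\Big(\frac{\Delta}{\Delta-b}\Big)^b.$$
The right side is at least $\exp(b^2/\Delta-4\eta\Delta)$, which exceeds 1 for large $\Delta$. ∎

## Appendix G: Proof of Theorem 4

For increasing $f,g$, Proposition 2 gives
$$\Gamma(f,g)\le\frac{\dot f\dot g}{\ell^2}\,(V-2T\ell).$$
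Since $X(T)$ has full support, $\dot f>0$ whenever $f$ is increasing and nonconstant. This proves part 1.

For part 2, let $w_s(k)=\mathbb P(X(s)=k)$. Integrating over the holding times gives
$$w_s(k-1)=\frac{s^{k-1}\prod_{i<k-1}\tau(i)}{(k-1)!}\;\mathbb E\exp\Big(-s\sum_{i<k}\tau(i)\omega_i\Big),$$
where $(\omega_0,\dots,\omega_{k-1})$ is uniform on the probability simplex. Hence $s^{1-k}e^{\tau(k)s}w_s(k-1)$ is increasing in $s$, and
$$w_T(k)=\int_0^T\tau(k-1)\,w_s(k-1)\,e^{-\tau(k)(T-s)}ds\le\frac Tk\,\tau(k-1)\,w_T(k-1).$$
With $q_k=\tau(k)w_T(k)$, this says that $kw_T(k)\le Tq_{k-1}$. It also gives $q_k/q_{k-1}\le T\tau(k)/k\to0$.

For $f=\mathbb 1(x_1\ge k)$ we have $\dot f=q_{k-1}$. As $k\to\infty$,
$$\gamma_f\le\sum_{i\ge k}i\,w_T(i)\le T\sum_{i\ge k-1}q_i=(1+o(1))\,T\dot f.$$
Choose $\eta>0$ with $V>2(1+\eta)T\ell$. Then choose $k_0\ge1$ so that $\gamma_f\le(1+\eta)T\dot f$ for all these indicators with $k\ge k_0$. By nonnegative linear combination, the bound extends to every increasing local $f(x_1)$ vanishing below $k_0$. Equation (2) now gives
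$$\Gamma(f,g)\ge\frac{\dot f\dot g}{\ell^2}\big(V-2(1+\eta)T\ell\big)>0.\qquad∎$$

## Appendix H: Proof of Theorem 5

*Part 1.* We have $\mathbb E[\tau(X(s))G_s]=\ell$ and $\int_0^T\ell(s)\,ds=\mu$. So (4) gives
$$V-2T\ell+\mu=\mathbb E\int_0^T\tau(X(s))(G_s-1)^2ds.$$
Let $\xi_i$ be the time of the jump from $i$ to $i+1$. Since $\tau(X(s))$ is the jump intensity, the right side equals
$$\mathbb E\sum_{i:\,\xi_i\le T}\Big(\frac{Q_{T-\xi_i}\tau(i)}{\tau(i)}-1\Big)^2.$$
Birth processes are stochastically increasing in their initial state. On $\{\xi_i\le T\}$, therefore,
$$\tau(i)\le Q_{T-\xi_i}\tau(i)\le Q_{T-\xi_i}\tau(i+1)=\mathbb E[\tau(X(T))\mid\xi_i].$$
Jensen's inequality yields
$$V-2T\ell\le\mathbb E\big[R(X(T))-X(T)\big],\qquad R(k)\triangleq\sum_{i<k}\Big(\frac{\tau(k)}{\tau(i)}-1\Big)^2.$$
It suffices to show that $R(k)\le k$ for all $k$, with strict inequality at $k=2$.

For $0\le i<k$, the ratio $(1+k^\alpha)/(1+i^\alpha)$ is increasing in $\alpha$. This is clear for $i=0$. For $i\ge1$ it holds because $\partial_\alpha\log(1+x^\alpha)$ is increasing in $x\ge1$. We may thus take $\alpha=1/3$.

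Direct evaluation gives $R(0)=0$, $R(1)=1$ and
$$R(2)=2^{2/3}+\tfrac14(2^{1/3}-1)^2<2.$$
For $k\ge3$, put $y=k^{1/3}>4/3$. The summand with $i=0$ equals $y^2$, and the summands decrease in $i$. Comparing the others with an integral and substituting $i=w^3$,
$$R(k)\le y^2+3\int_0^y(y-w)^2\frac{w^2}{(1+w)^2}\,dw\le y^2+y^3-3\int_0^y\frac{(y-w)^2}{1+w}\,dw.$$
The probability density $3(y-w)^2/y^3$ on $[0,y]$ has mean $y/4$. By Jensen's inequality and $y>4/3$,
$$R(k)\le y^2+y^3-\frac{y^3}{1+y/4}\le y^3=k.$$

*Part 2.* Let $\psi(s)=((1-\alpha)s)^{1/(1-\alpha)}$. The time at which $X$ reaches $k$ has mean $\sum_{i<k}1/\tau(i)\sim k^{1-\alpha}/(1-\alpha)$, and its variance is at most its mean. Hence $X(s)/\psi(s)\to1$ in probability, and $\ell(s)\ge(1-o(1))\psi(s)^\alpha$.

Conversely, Jensen's inequality gives $\nu'(s)=\ell(s)\le1+\nu(s)^\alpha$. Integrating, $\nu(s)\le(1+o(1))\psi(s)$. Together these bounds show that $\ell(s)\sim\psi(s)^\alpha$.

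By the Cauchy–Schwarz inequality,
$$\ell(T)^2=\big(\mathbb E[\tau(X(s))G_s]\big)^2\le\ell(s)\,\mathbb E[\tau(X(s))G_s^2].$$
As $\mu\to\infty$ we have $T\to\infty$. So (4) and Fatou's lemma give
$$\liminf_{\mu\to\infty}\frac V{T\ell(T)}\ge\liminf_{T\to\infty}\int_0^1\frac{\ell(T)}{\ell(rT)}\,dr\ge\int_0^1r^{-\alpha/(1-\alpha)}dr.$$
The last integral equals $(1-\alpha)/(1-2\alpha)$ for $\alpha<1/2$ and is infinite otherwise. It exceeds 2 exactly when $\alpha>1/3$. ∎
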